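# Deep operator networks with small weights

Claude

*Autonomous unpublished manuscript*

## Sharp thresholds across the Sobolev scale

**Abstract**

This paper determines how small the weights of a ReLU deep operator network (DeepONet) can be if it is to remain a universal approximator. Let the branch and trunk networks have width $N$, arbitrary depth, and parameters bounded by $g_b/N$ and $g_t/N$, respectively. We prove that universality holds if and only if $g_t>\sqrt k$, where the integer $k$ depends only on the output norm and on the dimension $d$ of the physical domain. The threshold depends neither on $g_b$ nor on the numbers of sensors and basis functions. For outputs in $W^{s,q}$ with $0<s<1$, we have $k=\min\{d,\lceil sq\rceil\}$ when $sq$ is not an integer, and the integer cases are settled as well. For $d\ge2$, the critical value of $g_t$ in $H^s$ is thus $1$ for $s<1/2$, $\sqrt2$ for $1/2\le s<1$, and $\sqrt d$ for $s=1$. We also find the thresholds for errors averaged over the inputs, and show that orthonormalizing the trunk creates an error floor.

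**Keywords**

Deep operator networks, Small weights, Universal approximation, Fractional Sobolev spaces, Two-step training

**MSC Codes**

41A30, 46E35, 68T07

## 1 Introduction

In this paper, we study deep operator networks (DeepONets, Lu et al., 2021) whose weights and biases are all small. The question joins two topics of Shin et al. (2024). Noting that training starts from small parameters, they prove that ReLU neural networks (NNs) approximate piecewise smooth functions under any prescribed bound $M\ge1$ on the parameters. Separately, they review the universal approximation theorem for DeepONets (Chen and Chen, 1995) and the two-step training of Lee and Shin (2023). We ask how far $M$ can be lowered in a DeepONet, and which of its two networks sets the limit.

It is known that weight magnitude can be traded for depth, see e.g. Perekrestenko et al. (2018) and Vardi et al. (2022). Ou and Bölcskei (2024) obtained tight covering numbers for $M\ge1$, and Nagler (2026) obtained optimal rates for Hölder functions with $M=1$. In these works the bound on the parameters is at least one. The critical bounds found below are of order $1/N$ for width $N$.

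The closest earlier work is Jacot (2023). It bounds the singular values of the Jacobian by the Frobenius norms of the layers, and places the limiting squared norm per layer between the Jacobian rank and the dimension of a bottleneck. Ongie and Parhi (2026) extended the lower bound to Lipschitz targets. Our inequality (2.3) and Lemma A.3 adapt these two ideas to entrywise bounds.

Two further difficulties arise here. First, in weak norms the threshold lies below the one suggested by the Jacobian rank. To reach it, we show that arbitrarily many functions with disjoint supports can be amplified under the same weight bound as a single number. Second, the trunk of a DeepONet is multiplied by branch outputs that may be arbitrarily large, so an obstruction for the trunk alone is not enough. We resolve this by a duality argument.

The analytic part borrows from other fields. Splitting a cover into a few disjoint families goes back to Ostrand (1965). Removing a skeleton whose dimension is dictated by $sq$ is standard for Sobolev maps into manifolds (Bethuel, 1991; Brezis and Mironescu, 2015). The borderline exponents reflect the continuity properties of Jacobians found by Brezis and Nguyen (2011), whose trace argument we use.

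Section 2 fixes the notation. Section 3 contains the main theorem and its counterpart for a single NN. Section 4 treats two-step training. The proofs are collected in the appendices.

## 2 Neural networks and DeepONets

Let $\phi(x)=\max\{x,0\}$. An $L$-layer NN is a composition of $L$ affine maps $x\mapsto A^\ell x+v^\ell$, with $\phi$ applied componentwise between consecutive ones. We call it *$(N,g)$-admissible* if all its layers, including input and output, have dimension at most $N$, and all its weights and biases are bounded in absolute value by
$$M=g/N. \tag{2.1}$$
We call $g$ the *gain*. The depth is unrestricted.

A continuous map with finitely many polyhedral affine pieces is called piecewise linear (PL). Every NN is PL, and every PL map on a box is realized by some NN (Arora et al., 2018).

Let $\Omega=[0,1]^d$, and let $K_1\subset\mathbb R^{d_1}$ be an infinite compact set. For sensors $x_1,\dots,x_m\in K_1$, put $T_mu=(u(x_1),\dots,u(x_m))$. A DeepONet with branch $b:\mathbb R^m\to\mathbb R^p$ and trunk $t:\mathbb R^d\to\mathbb R^p$ is
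$$\mathcal G_{\mathbb N}(u)(y)=\sum_{i=1}^p b_i(T_mu)\,t_i(y). \tag{2.2}$$
Let $\mathcal D(g_b,g_t)$ be the class of DeepONets for which, for some $N$, the branch is $(N,g_b)$-admissible and the trunk is $(N,g_t)$-admissible. In particular $m,p\le N$. Without this convention, repeated sensors or repeated summands would act as large weights.

The output space $Y$ is either $C(\Omega)$ or $W^{s,q}(\Omega)$ with $0\le s\le1$ and $1\le q<\infty$. Here $W^{0,q}=L^q$, $H^s=W^{s,2}$, and for $0<s<1$,
$$\|f\|_{W^{s,q}}^q=\|f\|_{L^q}^q+\int_\Omega\int_\Omega\frac{|f(y)-f(y')|^q}{|y-y'|^{d+sq}}\,dy\,dy'.$$

**Definition 2.1 (Universality).** A class of DeepONets is *universal for $Y$* if, for every compact $V\subset C(K_1)$, every continuous $\mathcal G:V\to Y$ and every $\epsilon>0$, it has a member with $\sup_{u\in V}\|\mathcal G(u)-\mathcal G_{\mathbb N}(u)\|_Y<\epsilon$. It is *universal in mean square* if the same holds with the supremum replaced by the $L^2(\pi)$ norm, for every Borel probability measure $\pi$ on $V$.

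For a matrix $A$, let $\omega_k(A)$ be the product of its $k$ largest singular values, with value zero if its rank is less than $k$. For a PL map, $\omega_k$ denotes the maximum over the linear parts of its pieces. This quantity is submultiplicative under composition, and $\omega_k(\phi)\le1$. The arithmetic-geometric mean inequality gives $\omega_k(A)\le(\|A\|_F^2/k)^{k/2}$. Hence an $(N,g)$-admissible $L$-layer NN $\Phi$ satisfies
$$\omega_k(\Phi)^{1/k}\le(g/\sqrt k)^L. \tag{2.3}$$

## 3 Approximation theory with weights of order $1/N$

A simple example shows where the thresholds come from. If all $N$ neurons of a layer hold the same number $w\ge0$ and all weights equal $M$, the next layer holds $gw$. One number can therefore be made arbitrarily large as soon as $g>1$.

Now let half of the neurons hold $w_1$ and the other half $w_2$, where $w_1\ge w_2\ge0$. Weights $\pm M$ produce $\frac g2(w_1+w_2,\,w_1-w_2)$ and then $\frac{g^2}2(w_1,w_2)$. Two numbers can thus be amplified if $g>\sqrt2$, while by (2.3) areas cannot grow if $g\le\sqrt2$.

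A DeepONet needs more and more basis functions as the tolerance decreases, so one might expect that no fixed gain suffices. In fact a fixed gain does suffice, and its critical value is determined by the following integer. Put $k_Y=1$ for $Y=L^q$, and $k_Y=d$ for $Y=W^{1,q}$ and $Y=C(\Omega)$. For $0<s<1$, put $k_Y=\min\{d,k_*\}$, where $k_*$ is the least positive integer $k$ such that
$$sq<k,\qquad\text{or}\qquad sq=k\ \text{ and }\ q>k+1. \tag{3.1}$$

**Theorem 3.1 (Critical gain of DeepONets).** *Let $g_b,g_t>0$.*

*(i) $\mathcal D(g_b,g_t)$ is universal for $Y$ if and only if $g_t>\sqrt{k_Y}$.*

*(ii) $\mathcal D(g_b,g_t)$ is universal for $Y$ in mean square if and only if $g_t>\sqrt{k_Y}$ or $g_b>1$.*

*When universality holds, a given target and tolerance are met at every sufficiently large width. When it fails, it fails for a linear operator of finite rank.*

*Proof.* See Appendix D. □

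**TABLE 1** Critical trunk gain for $d\ge2$.

| Output space $Y$ | $\sqrt{k_Y}$ |
|---|---|
| $L^q$, and $H^s$ with $s<1/2$ | $1$ |
| $H^s$ with $1/2\le s<1$ | $\sqrt2$ |
| $W^{s,q}$ with $0<s<1$, $sq\notin\mathbb N$ | $\sqrt{\min\{d,\lceil sq\rceil\}}$ |
| $W^{j/q,q}$ with $j\in\mathbb N$, $q>j+1$ | $\sqrt{\min\{d,j\}}$ |
| $W^{j/q,q}$ with $j\in\mathbb N$, $j<q\le j+1$ | $\sqrt{\min\{d,j+1\}}$ |
| $W^{1,q}$ and $C(\Omega)$ | $\sqrt d$ |

The same values govern a single vector-valued NN.

**Corollary 3.2 (Critical gain of NNs).** *The NNs $\mathbb R^d\to\mathbb R^P$ that are $(N,g)$-admissible for some $N$ are dense in $Y^P$ if and only if $g^2>\min\{P,k_Y\}$.*

*Proof.* See Appendix D. □

**Remark 3.3.** The positive statements concern existence. The networks of Proposition A.4 are very deep, and we make no claim about approximation rates or trainability. The negative statements hold at every width and depth.

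## 4 Two-step training with small weights

The method of Lee and Shin (2023) orthonormalizes the trained trunk on the $I$ output points and then fits the branch. On these points the model is $Q\,b(T_mu)$, where $Q\in\mathbb R^{I\times p}$ has orthonormal columns. Without a bound on the parameters, this is only a change of basis. With a bound, it prevents the trunk from carrying the amplitude of the operator.

**Proposition 4.1 (Error floor for orthonormal trunks).** *Let $B\in\mathbb R^{I\times m}$ have singular values $s_1\ge s_2\ge\cdots$. Let $Q$ have orthonormal columns, and let $b$ be an $(N,g_b)$-admissible $L$-layer NN. Then, for every $n\le\min\{I,m\}$,*
$$\sup_{|x|\le1}|Bx-Q\,b(x)|\ \ge\ s_n-(g_b/\sqrt n)^L .$$

*Proof.* Restrict $x$ to the span of the first $n$ right singular vectors, and project the output onto the span of the first $n$ left singular vectors. Since $\omega_n(Q)\le1$, the claim follows from (2.3) and Lemma C.1. □

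**Remark 4.2.** If $n=\lceil4g_b^2\rceil\le\min\{I,m\}$, the error is at least $s_n-2^{-L}$, however large $p$ and $N$ are. Without orthonormalization there is no floor once $g_t>1$. Indeed, for large $N$, Lemma A.1 gives an admissible branch of any depth that equals $cBx$ for some $c>0$. Proposition A.4 gives an admissible trunk consisting of disjoint bumps of height $1/c$ at the output points. The resulting DeepONet reproduces $B$ exactly.

## Appendix A Amplification by ReLU NNs

We take $N\ge g$, so that $M\le1$. A *block* is a composition of maps $x\mapsto\phi(Ax+v)$ between spaces of dimension at most $N$, with all parameters bounded by $M$. Blocks can be composed, and followed by an admissible NN, without altering any parameter.

A map $\tau$ on a box $D$ is *$g$-amplifiable* if there is $N_0$ such that, for all $N\ge N_0$ and all $R>0$, some $(N,g)$-admissible NN equals $R\tau$ on $D$.

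**Lemma A.1 (Rescaling).** *Let $\Psi$ be a composition of $L$ maps $x\mapsto\phi(A^\ell x+v^\ell)$ in dimensions at most $N$, with weights bounded by $B\ge1$. Let $\rho>0$ satisfy $\rho|v^\ell|_\infty\le B$ for all $\ell$. Then, for $0<c\le(M/B)^L$, the map $\rho x\mapsto c\rho\Psi(x)$ is a block. If the last $\phi$ is omitted, it is an admissible NN.*

*Proof.* Use the weights $c^{1/L}A^\ell$ and the biases $c^{\ell/L}\rho v^\ell$. By positive homogeneity, layer $\ell$ then holds $c^{\ell/L}\rho$ times its original value. □

**Lemma A.2 (Amplification of $k$ numbers).** *Let $g^2>k$ and $n\ge0$. For all large $N$ and every $\Lambda\ge1$, there are $\mu\in(0,1]$ and a block that maps*
$$(w,x)\mapsto\Lambda\,(w,\mu x),\qquad (w,x)\in[0,\infty)^k\times[0,\infty)^n.$$

*Proof.* Let $J=2^{k-1}$, and let the rows of $H\in\{\pm1\}^{J\times k}$ be all sign vectors with first entry $1$. Then $H^\top H=J\,\mathrm{Id}$. The vector $\tilde w=(w_1+\dots+w_k,w_2,\dots,w_k)$ satisfies $\tilde w\ge0$ and $H\tilde w\ge0$.

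Put $a=\lfloor(N-n)/k\rfloor$ and $a'=\lfloor(N-n)/J\rfloor$. From $a$ copies of $\tilde w$, a layer with weights $\pm M$ produces $a'$ copies of $MaH\tilde w$. A second such layer produces $a$ copies of $\lambda\tilde w$, where $\lambda=M^2aa'J$. Since $\lambda\to g^2/k$ as $N\to\infty$, we have $\lambda>1$ for large $N$.

Use one layer to form the copies of $M\tilde w$, then $r$ such pairs of layers, then one layer to return from $\tilde w$ to $w$. The result is $M^2\lambda^rw$. Choose $r$ with $M^2\lambda^r\ge\Lambda$, and reduce the last weights to obtain $\Lambda w$. The remaining $n$ neurons carry $x$ with weight $M$ in each layer, so $\mu=M^{2r+2}/\Lambda$. □

**Lemma A.3 (Bottleneck).** *Let $g^2>k$, and let $F:\Omega\to\mathbb R^k$ and $G:\mathbb R^k\to\mathbb R^P$ be PL. Then $G\circ F$ is $g$-amplifiable.*

*Proof.* After a translation we may assume $F\ge0$. For large $N$, Lemmas A.1 and A.2 give a block computing $\Lambda_1cF$, with $c\in(0,1]$ fixed and $\Lambda_1\ge1$ arbitrary. One more layer gives $M(1,\Lambda_1cF)$.

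Now apply Lemma A.2 to the first coordinate alone, with any $\Lambda\ge1$ and the corresponding $\mu$. Taking $\Lambda_1=1/(c\mu)$, we obtain $\Lambda M(1,F)$.

The map $(\sigma,x)\mapsto\sigma G(x/\sigma)$, $\sigma>0$, is an NN without biases: one extra neuron carries $\sigma$, and the biases of $G$ become weights. By Lemma A.1, all its sufficiently small positive multiples are admissible. We thus realize $c'\Lambda M\,G\circ F$ for every small $c'>0$ and every $\Lambda\ge1$. □

The next result is the main construction. Each function is stored just above a repelling fixed point, and the functions of a family leave their fixed points one at a time. Widely separated scales allow the whole family to share one amplified coordinate.

**Proposition A.4 (Disjoint supports).** *Let $g^2>k$, and let $\tau_{ij}:D\to[0,1]$ be PL for $1\le i\le k$ and $1\le j\le n$. Suppose that, for each $i$, the closed supports of $\tau_{i1},\dots,\tau_{in}$ are pairwise disjoint. Then $\tau=(\tau_{ij})$ is $g$-amplifiable.*

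*Proof.* We describe the construction for one family $\tau_1,\dots,\tau_n$. The $k$ families run in parallel with the same constants, and each uses one of the $k$ amplified coordinates of Lemma A.2.

Choose PL functions $\eta_j:D\to[0,1]$ with disjoint supports such that $\eta_j=1$ on the support of $\tau_j$. Fix $N\ge2kn$ so large that Lemma A.2 applies with $kn$ carried coordinates, and that a block computes $c_0(\eta,\tau)$ for all the families, for some $c_0>0$. These requirements do not involve $R$.

*Step 1: constants.* Put $c=(M/2)^{3n+1}$ and $\Lambda=c^{-2}$, and let $\mu$ be given by Lemma A.2. Choose $0=S_0<S_1<\dots<S_n$ with
$$\mu S_j\ge4S_{j-1},\qquad S_n\le\min\{c,\,c_0M\}. \tag{A.1}$$

*Step 2: one round.* Let $1\le\nu\le n$. A *round of order $\nu$* maps $z\in[0,\infty)^n$ to $z'$, where
$$z_j'=\phi(2z_j-S_j)\quad(j\le\nu),\qquad z'_j=\mu z_j\quad(j>\nu).$$
A *closing* round further replaces $z'_\nu$ by $\phi(z'_\nu-S_\nu)$. We claim that each kind of round is computed by a block on the set of states satisfying
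$$\text{at most one }z_j\text{ is nonzero,}\qquad z_j'\le2S_j\ \text{ for all }j<\nu. \tag{A.2}$$

Write $w_j=z'_1+\dots+z'_j$ for $j\le\nu$. Two layers compute $\Psi_1(z)=(w_\nu,z)$. Conversely, $z'$ is recovered from $(w_\nu,\mu z)$ by the recursion
$$z_j'=\phi\big(w_j-\phi(2S_{j-1}-\mu z_j)\big),\qquad w_{j-1}=w_j-z_j',\qquad j=\nu,\dots,1. \tag{A.3}$$
The first identity is checked in three cases.

- If $z'_j>0$, then $z_j>S_j/2$. Hence $\mu z_j\ge2S_{j-1}$ by (A.1), and $w_j=z_j'$ by (A.2).
- If $z_j>0$ and $z'_j=0$, then $w_j=0$, and both sides vanish.
- If $z_j=0$, then $w_j\le2S_{j-1}$ by (A.2), and both sides vanish.

Each step of (A.3) takes three layers acting on $n+1$ nonnegative numbers. One more layer discards $w_0$ and performs the closing operation, if there is one. Call the resulting map $\Psi_2$.

Both $\Psi_1$ and $\Psi_2$ have width at most $2n$, at most $3n+1$ layers, weights bounded by $2$, and biases bounded by $2S_n\le2c$. The depth and the weights do not depend on $\mu$, which is why $c$ could be fixed first. Apply Lemma A.1 with $\rho=1$, then Lemma A.2, then Lemma A.1 with $\rho=1/c$. This gives the block
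$$z\ \mapsto\ c\,(w_\nu,z)\ \mapsto\ c^{-1}(w_\nu,\mu z)\ \mapsto\ \Psi_2(w_\nu,\mu z),$$
and proves the claim.

*Step 3: the schedule.* Start from $z_j=S_j(\eta_j+\delta_j\tau_j)$, where $\delta_j\in(0,1]$ will be chosen below. By (A.1), one admissible layer computes this state from $c_0(\eta,\tau)$. After $r$ applications of $z_j\mapsto\phi(2z_j-S_j)$, induction gives
$$z_j=S_j\,\phi\big(1+2^r(\eta_j+\delta_j\tau_j-1)\big),\qquad \phi(z_j-S_j)=2^rS_j\delta_j\tau_j. \tag{A.4}$$

Take integers $0=r_{n+1}<r_n<\dots<r_1$. Let rounds $r_{\nu+1}+1,\dots,r_\nu$ have order $\nu$, the last of them being closing. Coordinate $j$ always vanishes where $\eta_j$ does, so the first condition in (A.2) holds throughout. By (A.4), the second holds provided that
$$2^{r_{j+1}}\delta_j\le1\qquad\text{for all }j. \tag{A.5}$$

After the last round, $z_j=\mu^{r_1-r_j}2^{r_j}S_j\delta_j\tau_j$. Given $R>0$, define $\delta_j$ so that this equals $(R/M)\tau_j$. Then (A.5) reads
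$$2^{r_j-r_{j+1}}\ \ge\ \frac{R}{M S_j\,\mu^{r_1-r_j}}.$$
The right side involves only the gaps $r_i-r_{i+1}$ with $i<j$. We can therefore choose the gaps successively for $j=1,\dots,n$. Condition (A.5) also gives $\delta_j\le1$. The output layer $M\,\mathrm{Id}$ now yields $R\tau$. □

## Appendix B Approximation by functions with disjoint supports

For $0<s<1$, the space $W^{s,q}(\Omega)$ is the real interpolation space $(L^q,W^{1,q})_{s,q}$ (Adams and Fournier, 2003, Chapter 7). The discrete $J$-method (Bergh and Löfström, 1976, Chapter 3) gives, for finite sums and distinct powers $h_l$ of $2$,
$$\Big\|\sum_le_l\Big\|_{W^{s,q}}^q\le C\sum_lh_l^{-sq}\big(\|e_l\|_{L^q}+h_l\|e_l\|_{W^{1,q}}\big)^q. \tag{B.1}$$

**Lemma B.1 (Finite elements of $k$ colors).** *Let $0<s<1$, and let $1\le k\le d$ satisfy (3.1). Let $f_1,\dots,f_P$ be Lipschitz on $\Omega$, and let $\epsilon>0$. Then there are functions $\tau_{ij}$ on $\Omega$, as in Proposition A.4, whose span approximates each of $f_1,\dots,f_P$ within $\epsilon$ in $W^{s,q}$.*

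*Proof.* Let $f$ be one of the given functions. Constants may depend on $f,d,s,q$.

Take the Kuhn triangulation of $\Omega$ with vertices in $h\mathbb Z^d$, where $h$ is a negative power of $2$. Give a vertex $v$ the color $(v_1+\dots+v_d)/h$ modulo $d+1$. Every simplex then has exactly one vertex of each color.

Keep only the vertices of colors $0,\dots,k-1$. Let $\lambda_v$ be their nodal basis functions, and put $\rho=\sum_v\lambda_v$. On each simplex, $\rho$ is a sum of $k$ barycentric coordinates. Hence
$$|\nabla\rho|\le C/h,\qquad |\{\rho\le r\}|\le Cr^k. \tag{B.2}$$
On $\{\rho>0\}$, set $f_h=\sum_vf(v)\lambda_v/\rho$. The functions $\lambda_v/\rho$ sum to one, and their gradients are bounded by $C/(h\rho)$. Since $f$ varies by at most $Ch$ on each simplex,
$$|f-f_h|\le Ch,\qquad|\nabla f_h|\le C/\rho. \tag{B.3}$$

We now cut off near $\{\rho=0\}$. Let $\chi_l=\min\{1,\phi(2^{l+1}\rho-1)\}$. This function vanishes for $\rho\le2^{-l-1}$ and equals one for $\rho\ge2^{-l}$. In particular $\chi_{-1}=0$. For nonnegative $\alpha_1,\dots,\alpha_J$ with sum one, put $\chi=\sum_{l=1}^J\alpha_l\chi_l$. Then $|\nabla\chi|\le C/(h\rho)$, with $C$ independent of $J$ and the $\alpha_l$.

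Set $\alpha_0=\alpha_{J+1}=0$. Since $\chi_{J+1}\chi=\chi$, we have
$$f-\chi f_h=\sum_{l=0}^{J+1}e_l,\qquad e_l=\alpha_l(1-\chi_l)f+(\chi_l-\chi_{l-1})\,\chi\,(f-f_h).$$
The function $e_l$ vanishes outside $\{\rho\le2^{1-l}\}$, and its second term also vanishes on $\{\rho\le2^{-l-1}\}$. With $h_l=2^{-l}h$, the bounds (B.3) give
$$|e_l|+h_l|\nabla e_l|\le C(\alpha_l+h).$$
It follows from (B.1) and (B.2) that
$$\|f-\chi f_h\|_{W^{s,q}}^q\le Ch^{-sq}\sum_{l=0}^{J+1}(\alpha_l+h)^q\,2^{-(k-sq)l}. \tag{B.4}$$

If $sq<k$, take $\alpha_J=1$ with $J$ sufficiently large. Then (B.4) is at most $Ch^{(1-s)q}$. If $sq=k$, take $J=1/h$ and $\alpha_1=\dots=\alpha_J=h$. Then (B.4) is at most $Ch^{q-k-1}$. By (3.1), the bound tends to zero with $h$ in both cases.

Fix $h$ and $\chi$ so that the error is below $\epsilon/2$ for all the given functions. We have $\chi f_h=\sum_vf(v)w_v$, where $w_v=\chi\lambda_v/\rho$, extended by zero, is Lipschitz with values in $[0,1]$. For vertices of the same color, the sets $\{w_v>0\}$ are disjoint.

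Let $\tau_v$ be the PL interpolant of $\phi(w_v-\delta)$ on a Kuhn triangulation so fine that the closed support of $\tau_v$ lies in $\{w_v>0\}$. As $\delta$ and the fine mesh size tend to zero, $\tau_v\to w_v$ uniformly with bounded Lipschitz constants, and hence in $W^{s,q}$. Grouping the $\tau_v$ by color, and padding the families with zero functions, proves the lemma. □

## Appendix C Lower bounds from volume contraction

**Lemma C.1 (Covering a ball).** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be PL, and let $B$ be an $n\times n$ matrix whose singular values are all at least $\sigma$. If $|\Psi(x)-Bx|\le e$ for $|x|=1$, then $\omega_n(\Psi)^{1/n}\ge\sigma-e$.*

*Proof.* Let $|y|<\sigma-e$. The linear homotopy from $B$ to $\Psi$ avoids $y$ on the unit sphere. By degree theory, $\Psi$ takes the value $y$ in the unit ball. The image of the unit ball thus contains a ball of radius $\sigma-e$, and the area formula gives the claim. □

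We use the following standard facts, see Adams and Fournier (2003, Chapter 7). Let $0<s<1$, let $U$ be a ball in $\mathbb R^n\times\{0\}\subset\mathbb R^d$ with $n\ge2$, and let $\Sigma$ be its boundary sphere.

- **(F1)** Functions in $W^{s,q}$ of a cube extend boundedly to $\mathbb R^d$. For $e\in W^{s,q}(\mathbb R^d)$, the modulus $\varpi(r)=\sup_{|x|\le r}\|e(\cdot+x)-e\|_{L^q}$ satisfies $\int_0^\infty\varpi(r)^qr^{-1-sq}\,dr\le C\|e\|^q_{W^{s,q}}$.
- **(F2)** $W^{s,q}(\Sigma)$ embeds in $C(\Sigma)$ if $sq>n-1$. It embeds in $W^{1-1/n,n}(\Sigma)$ if $sq=n-1$ and $q\le n$.
- **(F3)** The trace map $W^{1,n}(U)\to W^{1-1/n,n}(\Sigma)$ has a bounded right inverse.

For a cube $E\subset\Omega$, we write $Y(E)$ for the space $Y$ over $E$. The coordinate functions are $y_1,\dots,y_d$.

**Lemma C.2 (Persistence of volume).** *Let $1\le n\le k_Y$, and let $E\subset\Omega$ be a cube. There is $\gamma>0$ such that every PL map $F:\mathbb R^d\to\mathbb R^n$ with $\omega_n(F)\le2^{-n}$ satisfies*
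$$\max_{1\le i\le n}\|F_i-y_i\|_{Y(E)}\ge\gamma.$$

*Proof.* Suppose instead that $e^j=F^j-(y_1,\dots,y_n)\to0$ in $Y(E)^n$ for a sequence of such maps. Three cases are immediate.

- If $n=1$, then $y_1$ is an $L^1$ limit of $\frac12$-Lipschitz functions, which is impossible.
- If $Y=W^{1,q}$, a subsequence of the Jacobians converges almost everywhere to a matrix with $\omega_n=1$, which is impossible.
- If $Y=C(\Omega)$, Lemma C.1, rescaled to an $n$-dimensional ball in $E$ parallel to $\mathbb R^n\times\{0\}$, gives $\liminf\omega_n(F^j)\ge1$.

It remains to treat $0<s<1$ and $n\ge2$. Since $n-1<k_*$, condition (3.1) fails for $n-1$. Thus either $sq>n-1$, or $sq=n-1$ and $q\le n$.

Choose $U$ so small that $z+U\subset E$ for all $z$ in some open set. Extend $e^j|_E$ as in (F1), and let $\varpi_j$ be the modulus of the extension. Fubini's theorem gives
$$\int_{\mathbb R^d}\|e^j\|^q_{W^{s,q}(z+\Sigma)}\,dz\le C\|e^j\|_{L^q}^q+\int_\Sigma\int_\Sigma\frac{\varpi_j(|x-x'|)^q}{|x-x'|^{n-1+sq}}\,dx\,dx'\le C\|e^j\|^q_{W^{s,q}(E)}.$$
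The last step follows from (F1) by splitting the double integral dyadically in $|x-x'|$. Along a subsequence, we can therefore fix $z$ with $z+U\subset E$ and $e^j\to0$ in $W^{s,q}(z+\Sigma)$.

If $sq>n-1$, this convergence is uniform by (F2), and Lemma C.1 again gives a contradiction.

Otherwise, (F2) and (F3) provide $\tilde e^j\to0$ in $W^{1,n}(z+U)$ with the same trace as $e^j$. The integral of the Jacobian determinant of a $W^{1,n}$ map depends only on its trace. With derivatives taken in $y_1,\dots,y_n$, we get
$$\int_{z+U}\det DF^j=\int_{z+U}\det(\mathrm{Id}+D\tilde e^j)\longrightarrow|U|.$$
The closed affine pieces of $F^j$ cover $z+U$, so $|\det DF^j|\le2^{-n}$ almost everywhere on it. This is a contradiction. □

## Appendix D Proofs of Theorem 3.1 and Corollary 3.2

Write $k=k_Y$. Appendices A and B yield the following statement.

**(★)** *If $g^2>k$, then any finitely many PL functions can be approximated arbitrarily well in $Y$ from the span of the components of one $g$-amplifiable map.*

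If $k=d$, this is Lemma A.3 with $F$ the identity. If $k<d$ and $0<s<1$, it follows from Lemma B.1 and Proposition A.4. For $Y=L^q$, apply the same two results in $W^{s',q}$ with $0<s'<1/q$.

*Proof of Theorem 3.1.*

*Step 1: sufficiency of $g_t^2>k$.* The set $V$ is equicontinuous and $\mathcal G$ is uniformly continuous. Hence there are sensors and $\delta>0$ such that $|T_mu-T_mu'|<\delta$ implies $\|\mathcal G(u)-\mathcal G(u')\|_Y<\epsilon$ for $u,u'\in V$.

Cover $T_mV$ by finitely many open $\delta$-balls centered at points $T_mu_l$, and take a subordinate partition of unity on $T_mV$. Approximate its members by PL functions $\beta_l$, and each $\mathcal G(u_l)$ by a PL function $f_l$, so that
$$\sup_{u\in V}\Big\|\mathcal G(u)-\sum_l\beta_l(T_mu)f_l\Big\|_Y<2\epsilon. \tag{D.1}$$

By (★), we can replace the $f_l$ by linear combinations of the components of a $g_t$-amplifiable map $\tau$, with an additional error below $\epsilon$. The sum becomes $\tilde\beta(T_mu)\cdot\tau$, where $\tilde\beta$ is PL. For every large $N$, Lemma A.1 gives $c>0$ such that $b=c\tilde\beta$ is $(N,g_b)$-admissible. The trunk $t=\tau/c$ is realized by an $(N,g_t)$-admissible NN. This proves universality, and therefore also universality in mean square.

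*Step 2: sufficiency of $g_b>1$ in (ii).* Start from (D.1). Partition a box containing $T_mV$ into finitely many small Borel sets. Choose compact subsets $Z_j$ of these sets that carry all but an arbitrarily small part of the law of $T_mu$, and points $x^j\in Z_j$.

Take PL functions $\tau_j$ on the box, with values in $[0,1]$, disjoint supports, and $\tau_j=1$ on $Z_j$. Put $F_j=\sum_l\beta_l(x^j)f_l$. The sum $\sum_j\tau_j(T_mu)F_j$ is bounded in $Y$ independently of these choices. For a fine enough partition, it is within $3\epsilon$ of $\mathcal G(u)$ whenever $T_mu\in\bigcup_jZ_j$. Its $L^2(\pi)$ error can thus be made smaller than $4\epsilon$.

For large $N$, Lemma A.1 provides an admissible trunk $c\,(F_j)_j$, and Proposition A.4 with one family provides the branch $\tau/c$.

*Step 3: a test operator.* Now let $g_t^2\le k$, and put $n=\lceil g_b^2\rceil$. Choose disjoint closed cubes $E_1,\dots,E_n\subset\Omega$, and Lipschitz functions $\zeta_j$ equal to $1$ on $E_j$ and to $0$ on the other cubes. Choose $\varphi_{ji}\in C(K_1)$, for $j\le n$ and $i\le k$, with disjoint supports and supremum norm one. Define
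$$V=\Big\{u_a=\sum_{j,i}a_{ji}\varphi_{ji}:\ |a|_\infty\le1\Big\},\qquad\mathcal G(u_a)=R\sum_{j,i}a_{ji}\,\zeta_j\,y_i.$$
Let $\gamma$ be a constant from Lemma C.2, for maps into $\mathbb R^k$, that is valid for all the $E_j$. Put $C_0=\max_{j,i}\|y_i\|_{Y(E_j)}$. Fix $R$ so large that
$$e_0:=R\gamma-2C_0\sqrt d>0.$$

*Step 4: functionals that are small on the trunk.* Consider any member of $\mathcal D(g_b,g_t)$, of width $N$, and put $\sigma=\sqrt{d/N}$. The first weight matrix of the trunk has $d$ columns, so its Frobenius norm is at most $g_t\sigma$. The other matrices have Frobenius norm at most $g_t\le\sqrt k$. Hence $\omega_k(t)\le\sigma^k$.

Consider the compact convex set
$$\mathcal C=\{c\cdot t:\ c\in\mathbb R^p,\ |c|\le1/(2\sigma)\}.$$
By Hadamard's inequality, any $k$ elements of $\mathcal C$ form a map with $\omega_k\le2^{-k}$. By Lemma C.2, for each $j$ there is an index $i(j)$ such that $y_{i(j)}$ has distance at least $\gamma$ from $\mathcal C$ in $Y(E_j)$.

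The Hahn–Banach theorem gives a functional $\xi_j$ of norm one on $Y(E_j)$ such that
$$\xi_j(y_{i(j)})\ \ge\ \gamma+\sup_{\mathcal C}\xi_j\ =\ \gamma+\frac{|\xi_j(t)|}{2\sigma},$$
where $\xi_j(t)=(\xi_j(t_1),\dots,\xi_j(t_p))$. In particular,
$$\xi_j(y_{i(j)})\ge\gamma,\qquad|\xi_j(t)|\le2C_0\sigma. \tag{D.2}$$

*Step 5: necessity in (i).* For $x$ in the unit ball of $\mathbb R^n$, let $a_{j,i(j)}=x_j$, and set the other coefficients to zero. By (D.2), the map $x\mapsto(\xi_j(\mathcal G(u_a)))_j$ is linear and diagonal, with diagonal entries at least $R\gamma$. The corresponding map for the DeepONet is
$$\Psi(x)=\big(\xi_j(t)\cdot b(T_mu_a)\big)_{j\le n}.$$

The linear map $x\mapsto T_mu_a$ has norm at most $\sqrt m\le\sqrt N$. By (2.3) and the choice of $n$, we have $\omega_n(b)\le1$. Hadamard's inequality and (D.2) now give
$$\omega_n(\Psi)^{1/n}\le2C_0\sigma\sqrt N=2C_0\sqrt d.$$
If the DeepONet has uniform error $e$ on $V$, the two maps differ by at most $\sqrt n\,e$. Lemma C.1 then yields $e\ge e_0/\sqrt n$. This bound is independent of the network.

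*Step 6: necessity in (ii).* Suppose in addition that $g_b\le1$, so that $n=1$. Let $\pi$ be the law of $u_a$ for $a$ uniform on $[-1,1]^k$. The branch is $1$-Lipschitz by (2.3). Hence, by (D.2), the function
$$a\mapsto\xi_1\big(\mathcal G(u_a)-\mathcal G_{\mathbb N}(u_a)\big)$$
increases in the variable $a_{1,i(1)}$ with slope at least $e_0$. Comparing opposite values of this variable shows that its mean absolute value is at least $e_0/2$. The $L^2(\pi)$ error is therefore at least $e_0/2$. □

*Proof of Corollary 3.2.* If $g^2>P$, Lemma A.3 with $G$ the identity realizes every PL map into $\mathbb R^P$.

If $g^2>k_Y$, use (★). A linear image of an amplifiable map is amplifiable, because multiplying the output layer by a sufficiently small multiple of a fixed matrix preserves admissibility for large $N$.

Finally, let $g^2\le n=\min\{P,k_Y\}$. Every admissible NN has $\omega_n\le1$ by (2.3). Lemma C.2, applied to half of its first $n$ components, shows that $2(y_1,\dots,y_n,0,\dots,0)$ cannot be approximated. □

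## References

Adams, R.A., Fournier, J.J.F., 2003. Sobolev Spaces, second ed. Academic Press.

Arora, R., Basu, A., Mianjy, P., Mukherjee, A., 2018. Understanding deep neural networks with rectified linear units. In: International Conference on Learning Representations.

Bergh, J., Löfström, J., 1976. Interpolation Spaces: An Introduction. Springer.

Bethuel, F., 1991. The approximation problem for Sobolev maps between two manifolds. Acta Mathematica 167, 153–206.

Brezis, H., Mironescu, P., 2015. Density in $W^{s,p}(\Omega;N)$. Journal of Functional Analysis 269, 2045–2109.

Brezis, H., Nguyen, H.-M., 2011. The Jacobian determinant revisited. Inventiones Mathematicae 185, 17–54.

Chen, T., Chen, H., 1995. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. IEEE Transactions on Neural Networks 6 (4), 911–917.

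Jacot, A., 2023. Implicit bias of large depth networks: a notion of rank for nonlinear functions. In: International Conference on Learning Representations. arXiv:2209.15055.

Lee, S., Shin, Y., 2023. On the training and generalization of deep operator networks. arXiv:2309.01020.

Lu, L., Jin, P., Pang, G., Zhang, Z., Karniadakis, G.E., 2021. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. Nature Machine Intelligence 3 (3), 218–229.

Nagler, T., 2026. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ongie, G., Parhi, R., 2026. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

Ostrand, P.A., 1965. Dimension of metric spaces and Hilbert's problem 13. Bulletin of the American Mathematical Society 71, 619–622.

Ou, W., Bölcskei, H., 2024. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

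Perekrestenko, D., Grohs, P., Elbrächter, D., Bölcskei, H., 2018. The universal approximation power of finite-width deep ReLU networks. arXiv:1806.01528.

Shin, Y., Zhang, Z., Karniadakis, G.E., 2024. Theoretical foundations of physics-informed neural networks and deep neural operators: a brief review. In: Handbook of Numerical Analysis, vol. 25, Chapter 6. Elsevier.

Vardi, G., Yehudai, G., Shamir, O., 2022. Width is less important than depth in ReLU neural networks. arXiv:2202.03841.
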